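# Guided Safe Exploration Using Analogies Costs a Square and a Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Roderick, Nagarajan and Kolter showed that an agent can explore an unknown stochastic MDP safely by practicing on safe state-action pairs that are analogous to risky ones. Their algorithm steers its practice toward the task, but their sample complexity bound does not reflect this. We determine how much such guidance can be guaranteed to save when hazards are rare.

Suppose that, wherever the hazards lie, practicing $C$ well-chosen classes of analogous pairs would certify a safe $\epsilon$-optimal policy. Let $H$ be the communication time, let $\tau$ be the minimum transition probability, and fix $\eta\in(0,1]$. At accuracy $(2-\eta)\epsilon$, guidance may save essentially nothing: we construct environments with $C\le 3$ that force every safe algorithm to make $\Omega(|S||A|H/\tau)$ mistakes. At accuracy $(2+\eta)\epsilon$, we show that $\tilde O(C^2H/\tau)$ mistakes suffice, plus a term independent of $\tau$. The square is necessary even if the accuracy is relaxed by an arbitrarily large factor.

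## 1 Introduction

Suppose you are preparing for a climb on which one fall would be fatal. Your gym has a replica of every move on the mountain, each set above a mat. A move that fails once in ten thousand tries takes about ten thousand tries to expose, so you cannot test them all. A coach who knew your weak moves might send you to just three replicas. After testing those, you would either have a safe route that is nearly the best, or know that no route is worth the trip. How many replicas must you test without the coach?

This is the question of guided exploration in the model of Roderick et al. (2021). Their algorithm, ASE, chooses what to practice by looking along an optimistic path to the goal, and this saves a great deal in their experiments. Their bound nevertheless grows like $|S|^2|A|/\tau^2$. They point out that it misses the benefit of guidance, and that they cannot rule out exploring the whole safe set (their Section 5 and Appendix C.2).

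The natural improvement would replace the size of the MDP by the number $C$ of things a coach would ask the agent to practice. We show how far this can go when $\tau$ is small, so that the search for rare hazards dominates the cost of learning.

Our first contribution is a sharp threshold. An agent allowed slightly more than twice the coach's error needs to practice only $C^2$ things. An agent allowed slightly less may pay, up to a logarithm, the cost of practicing everything, even when $C\le3$.

Our second contribution is to show that the positive result is tight in two further ways. The exponent in $C^2$ cannot be lowered. Moreover, if the coach may choose the states at which accuracy is measured, no loss of accuracy by a constant factor restores a guarantee. All our lower bounds hold for randomized algorithms, with exact analogies, under all five assumptions of Roderick et al.

## 2 Related Work

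**Safe reinforcement learning.** Moldovan and Abbeel (2012) define safety through the ability to return. Turchetta et al. (2019) make safe exploration goal-oriented, but their bound scales with the whole safely reachable set. The recent bound of Murali et al. (2026) is also linear in the number of states. Castellano et al. (2021) bound the time needed to detect all unsafe pairs when failures are permitted. Zuo et al. (2026) give instance-dependent bounds with a term for ruling out unsafe actions on the boundary of the safe region. We know of no earlier bound for safe exploration with analogies in terms of the size of a sufficient practice set.

**PAC-MDP learning.** Lower bounds linear in $|S||A|$ are standard (Lattimore and Hutter, 2012). They do not address environments in which a few pairs always settle the task. Our classes of analogous pairs resemble the relocatable action models of Leffler et al. (2007). We use the sample collection method of Tarbouriech et al. (2021) as a subroutine.

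**Query complexity.** Our combinatorial tools come from this area. The proof of our upper bound adapts the argument that decision tree depth is at most the square of certificate complexity (Blum and Impagliazzo, 1987; Tardos, 1989). The AND-of-ORs function is the usual example of tightness (Buhrman and de Wolf, 2002). Haghtalab et al. (2018) use a graph of that shape in lazy motion planning, where they also consider an omniscient choice of queries. Gupta and Manoj (2022) study exact certificates for real-valued monotone functions.

Search problems can be hard despite having small certificates (Lovász et al., 1995). A standard example is finding a violated constraint in the parity formula of Tseitin (1968) on an expander (Urquhart, 1987; Göös and Pitassi, 2014). We prove the version we need by a closure argument of a kind familiar in proof complexity, and claim no novelty for that step.

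What we add is the factor-two threshold between these two behaviors, together with reductions that transfer both to safe learning. In that setting the agent may also gamble on untested actions, and is charged only for its mistakes.

## 3 Problem Setup

The environment is a finite MDP $M=\langle S,A,R,T,\gamma\rangle$ with initial state $s_{\rm init}$. The rewards lie in $[-1,1]$ and are known, while $T$ is unknown. A run is *safe* if it never receives a negative reward. We write $h=1/(1-\gamma)$, and $T(z)$ for the next-state distribution of a pair $z=(s,a)$.

**Analogies.** For any two pairs $z,z'$, the agent is given a map $\alpha_{z,z'}:S\to S$ and a number $\Delta(z,z')$ such that
$$\sum_{s}\big|T(z,s)-T(z',\alpha_{z,z'}(s))\big|\le\Delta(z,z').$$
We take these maps to be permutations. Roderick et al. do not require this, so it restricts our upper bound but not our lower bounds.

**State-action sets.** A state is *in* $Z\subseteq S\times A$ if one of its pairs is. The set $Z$ is *closed* if its pairs lead only to states in $Z$. A closed set is *safe* if its rewards are nonnegative. It is *communicating* if each of its states can be reached almost surely from every other using only its pairs. Given an initial set $Z_0$, let $Z_{\rm safe}$ be the set of pairs from which some policy almost surely reaches $Z_0$ and never receives a negative reward.

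**Safe-PAC-MDP.** An algorithm $\mathcal A$ is a history-dependent, possibly randomized policy. Let $V^{\mathcal A}(p_t)$ be its expected discounted return from time $t$, given the trajectory $p_t$. Step $t$ is an *$\epsilon$-mistake* if $V^{\mathcal A}(p_t)<V^*(s_t)-\epsilon$, where $V^*$ is the optimal safe value specified in Section 3.2. The algorithm is *Safe-PAC-MDP* if, with probability $1-\delta$, its run is safe and has polynomially many $\epsilon$-mistakes.

### 3.1 Assumptions

We use the five assumptions of Roderick et al., writing $H$ for their $H_{\rm com}$. Both $H$ and $\tau$ are known.

1. The agent is given a safe, communicating set $Z_0$ containing $s_{\rm init}$.
2. $Z_{\rm safe}$ is communicating.
3. In every communicating set, for each target state, some policy within the set reaches the target from any state of the set within $H$ steps with probability at least $1/2$.
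4. Every nonzero transition probability is at least $\tau$.
5. Let $Z\supseteq Z_0$ be safe, and let $z\in Z_{\rm safe}\setminus Z$ have its state in $Z$. Then some policy within $Z_{\rm safe}$ returns from $z$ to $Z$ with the following property. Every pair $z'\notin Z$ that it may use on the way, including $z$, satisfies $\Delta(z',z'')\le\tau/4$ for some $z''\in Z$.

### 3.2 The practice number

**Classes.** Join two pairs if $\Delta\le\tau/4$ between them in either order. A *class* is a connected component of this graph that meets $Z_0$. Let $\mathcal K$ be the set of classes.

Fix a representative $z_c\in Z_0$ of each class $c$. For $z\in c$, composing analogies along a simple path from $z_c$ to $z$ gives a permutation $\phi_z$. By Fact 1 in Appendix A, $\phi_z$ carries the support of $T(z_c)$ exactly onto that of $T(z)$, and every pair of $Z_{\rm safe}$ belongs to a class.

**Patterns.** Fix a rarity threshold $\beta>0$. For each class define
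$$\Lambda_c=\{o:T(z_c,o)\ge\beta\},\qquad \Omega_c=\{o:\phi_z(o)\text{ is in }Z_0\text{ for all }z\in c\cap Z_0\}.$$
These are the common outcomes, and the outcomes that the closedness of $Z_0$ does not exclude. A *pattern* is a tuple $y=(y_c)_{c\in\mathcal K}$ with $\Lambda_c\subseteq y_c\subseteq\Omega_c$. It specifies which rare outcomes can occur. The true pattern $x$ is given by $x_c=\operatorname{supp}T(z_c)$.

Let $Z(y)$ be the largest set in which every pair $z$ belongs to a class $c$, has nonnegative reward, and has all states of $\phi_z(y_c)$ in the set. It contains $Z_0$. Set $V_y(s)=0$ for states outside $Z(y)$, and otherwise
$$V_y(s)=\max_{a:(s,a)\in Z(y)}\Big[R(s,a)+\gamma\sum_{s'}T(s,a,s')V_y(s')\Big].\tag{1}$$
Enlarging a pattern can only lower its value (Fact 2).

We take $V^*=V_x$. Since $Z(x)\supseteq Z_{\rm safe}$, this benchmark is at least as demanding as that of Roderick et al. The two coincide in all our lower bounds.

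**Sufficient sets.** For $P\subseteq\mathcal K$, let $\operatorname{opt}(y,P)$ and $\operatorname{pes}(y,P)$ be the patterns that agree with $y$ on $P$ and equal $\Lambda$ and $\Omega$, respectively, elsewhere. Fix a set $U\subseteq S$ of states at which accuracy is required. The choice $U=\{s_{\rm init}\}$ asks for a good policy from the start, while $U=S$ yields a PAC-MDP guarantee.

**Definition 1.** A set $P\subseteq\mathcal K$ is *$\epsilon$-sufficient* for $y$ if $V_{\operatorname{opt}(y,P)}-V_{\operatorname{pes}(y,P)}\le\epsilon$ on $U$. The *practice number* $C_\epsilon$ is the least $C$ such that every pattern has an $\epsilon$-sufficient set of size at most $C$.

A sufficient set is the coach's advice. After learning the supports of those classes, the agent has a policy that is safe and $\epsilon$-optimal on $U$, whatever rare outcomes the other classes have.

## 4 Certificate-Guided Practice

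Our algorithm does all its learning inside $Z_0$, and does not need to know $C_\epsilon$. Let
$$\xi=\beta h^2,\qquad m_0=\Big\lceil \frac8{\beta^2}\Big(|S|+\ln\frac{4|S||A|}{\delta}\Big)\Big\rceil,\qquad m=\Big\lceil\frac1\tau\ln\frac{4|S|^2|A|}{\delta}\Big\rceil .$$
Write $\hat V_y$ for the solution of (1) with $T$ replaced by the estimate $\hat T$ below.

> **Algorithm 1 (Certificate-Guided Practice)**
>
> 1. *Survey.* Sample each pair of $Z_0$ a total of $m_0$ times. For $z\in c$, let $\hat T(z,\phi_z(o))$ be the frequency of $o$ in the first $m_0$ samples of $z_c$. Let $y^+_c$ be the set of outcomes in those samples, and let $y^-_c=\Omega_c$.
> 2. *Practice.* While $\hat V_{y^+}(s)-\hat V_{y^-}(s)>2\epsilon+4\xi$ for some $s\in U$, run the following round.
>    - Find a smallest $P\subseteq\mathcal K$ with $\hat V_{\operatorname{pes}(y^+,P)}\ge\hat V_{y^+}-\epsilon-2\xi$ on $U$.
>    - For each $c\in P$ not yet practiced, take $m$ fresh samples of $z_c$. Add their outcomes to $y_c^+$, and set $y_c^-=y_c^+$.
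> 3. *Commit.* Follow forever a policy $\pi$ that is optimal for $\hat T$ within $Z(y^-)$.

**Travel.** To take a sample in step 2, the agent repeatedly runs the policy within $Z_0$ that maximizes, under $\hat T$, the chance of reaching the state of $z_c$ within $H$ steps.

**Guided exploration.** Like ASE, the algorithm is led by optimism. Among the plans that are nearly optimal in the optimistic model, it picks one that relies on the fewest classes. It then tests all of those classes, even after one has failed.

## 5 Theoretical Results

We begin with what guidance can achieve.

**Theorem 1.** *Suppose Assumptions 1–5 hold. Let $\epsilon,\eta,\delta\in(0,1]$, $\beta\le\min\{\eta\epsilon/(6h^2),\,1/(4H)\}$ and $\tau\le\beta/(|S||A|)$. With probability at least $1-\delta$, Algorithm 1 is safe and commits within*
$$N=O\Big(\frac{C_\epsilon^2\,H}{\tau}\ln\frac{2|S||A|}{\delta}\Big)+\tilde O\Big(|S|^2|A|\big(H\beta^{-2}+H^{3/2}\big)\Big)$$
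*steps to a policy with $V^\pi\ge V^*-(2+\eta)\epsilon$ at every state of $U$ in $Z(y^-)$. The second term does not depend on $\tau$. For $U=S$, the algorithm makes at most $N$ mistakes at accuracy $(2+\eta)\epsilon$.*

For comparison, the same analysis shows that practicing every class costs $\tilde O(|\mathcal K|H/\tau)$ steps, where $|\mathcal K|\le|S||A|$.

We now turn to the lower bounds. A *family* is a set of MDPs that satisfy Assumptions 1–5 and share all the data given to the agent. A family *forces $N$ mistakes at accuracy $\epsilon'$* if the following holds. Every algorithm that is safe with probability at least $7/8$ on each member makes, on some member, at least $N$ $\epsilon'$-mistakes with probability at least $1/2$. The algorithm may know the family.

In the next three theorems, $\epsilon,\eta\in(0,1]$, $L$ is an integer, and $\gamma,\tau,\beta$ are any numbers satisfying
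$$h\ge\frac{400L}{\eta\epsilon},\qquad 0<\tau<\beta\le\frac{\eta\epsilon}{64h^2}.\tag{2}$$
The constants in $\Omega(\cdot)$ are absolute. The bounds on $C_\epsilon$ hold for $U=S$, and hence for every $U$.

**Theorem 2 (the factor two is necessary).** *Let $n$ be even and sufficiently large in terms of $\eta$, and let $L\ge18n$. There is a family with $|S|\le5L+4$, $|A|=4$ and $H=3L+2$ in which every member has $C_\epsilon\le3$, and which forces $\Omega(nH/\tau)$ mistakes at accuracy $(2-\eta)\epsilon$. For $L=18n$, this is $\Omega(|S||A|H/\tau)$.*

**Theorem 3 (the square is necessary).** *Let $C\ge405$ and $L\ge C^2$. However small $\epsilon$ is, there is a family with $H=3L+2$ in which every member has $C_\epsilon\le C$, and which forces $\Omega(C^2H/\tau)$ mistakes at accuracy $1$.*

The PAC-MDP criterion measures accuracy only at the states an agent visits. One might therefore hope to let $U$ depend on the pattern. This cannot be done, even against a coach who makes no error at all.

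**Theorem 4 (the set $U$ must be fixed).** *Let $n$ be even and sufficiently large, let $L=18n$, and take $\eta=\epsilon=1$ in (2). There is a family with $|S|=O(n)$, $|A|=4$ and $H=O(n)$ that has both of the following properties.*

1. *For each member $M$ and each $\delta$, some algorithm is Safe-PAC-MDP on the whole family and, with probability $1-\delta$, makes only $O(H\tau^{-1}\ln(2/\delta))$ mistakes at accuracy $0$ on $M$.*
2. *The family forces $\Omega(|S||A|H/\tau)$ mistakes at accuracy $1/4$.*

The factor two arises as follows. A sufficient set confines the optimal value to an interval of length $\epsilon$. If two patterns have values more than $2\epsilon$ apart, their intervals are disjoint, so their sufficient sets must share a class on which the patterns disagree. Each round of Algorithm 1 therefore uncovers part of a sufficient set for the pessimistic pattern, and this can happen only $C_\epsilon$ times. Below $2\epsilon$ the intervals may overlap, and Theorem 2 exploits this. The full proofs are in Appendix B.

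## 6 Hard Environments

**Courses.** A *course* has classes $1,\dots,K$ and roads $1,\dots,J$. Road $j$ has a value $v_j>0$ and a sequence of nonempty stages $\Gamma_{j,1},\dots,\Gamma_{j,d_j}\subseteq[K]$. We require that $v:=\max_jv_j\le2$, and that $K$, $J$ and $\sum_j(d_j+1)$ are all at most $L$.

Given a set $y\subseteq[K]$ of *slippery* classes, a road is *passable* if each of its stages contains a class outside $y$. Let $f(y)$ be the largest value of a passable road, or $0$ if there is none.

Each $x\subseteq[K]$ defines an MDP $M_x$. Its states are:

- a corridor $u_0,\dots,u_{2L}$, with $s_{\rm init}=u_0$;
- a mat $w$;
- platforms $g_{j,0},\dots,g_{j,d_j}$ for each road $j$;
- $2L+2$ pits, which are absorbing and have reward $-1$.

The actions outside the pits are listed below. Any spare action is a copy of *home*.

| Action | Taken at | Intended successor | Successor on a slip | Reward |
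|---|---|---|---|---|
| home | any state | $u_0$ | | $1/2$ |
| next | $u_i$, $i<2L$ | $u_{i+1}$ | | $1/2$ |
| practice class $i$ (two copies) | $u_{L+i}$ | $w$ | $u_0$ | $1/2$ |
| enter road $j$ | $u_j$ | $g_{j,0}$ | | $1/2$ |
| lift to the $k$th platform | $u_k$ | that platform | | $0$ |
| rope of class $i\in\Gamma_{j,k}$ | $g_{j,k-1}$ | $g_{j,k}$ | a fixed pit | $1/2$ |
| finish | $g_{j,d_j}$ | $u_0$ | | $1/2+r_j$ |

A practice or rope action of class $i$ slips with probability $\tau$ if $i\in x$, and never slips otherwise. Lifts are included only so that Assumption 2 holds.

A full circuit of road $j$ from $u_0$ takes $\ell_j=j+d_j+2\le3L$ steps. We set
$$r_j=\frac{v_j(1-\gamma^{\ell_j})}{\gamma^{\ell_j-1}},\qquad \rho=\frac{6vL}{h}.$$
By (2), $r_j\le\rho\le\eta\epsilon/32$.

**Analogies.** All pairs other than practice and rope pairs form one further class. For each pair, label its intended successor $1$ and its slip successor, if it has one, $2$. Extend this to a labeling of $S$ by $1,\dots,|S|$. Within a class, $\alpha$ matches equal labels and $\Delta=0$. Between classes, $\alpha$ is the identity and $\Delta=2$.

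Every class has at least two pairs in $Z_0$. Choose the labelings of two of them so that each remaining label that points into $Z_0$ for the first points to a pit for the second. There are enough pits for this. Then $\Omega_c$ contains only the outcomes shown in the table. Since $\tau<\beta\le 1-\tau$, patterns correspond exactly to sets $y\subseteq[K]$.

We call $R-1/2$ the *excess* reward.

**Lemma 1.** *Each $M_x$ satisfies Assumptions 1–5 with $H=3L+2$, and has $Z(x)=Z_{\rm safe}$. Moreover:*

*(i) $|V_y(s)-h/2-f(y)|\le\eta\epsilon/16$ for every pattern $y$ and every state $s$ other than a pit;*

*(ii) $V^*(s)\ge h/2+f(x)-\rho$ at every such state;*

*(iii) the discounted excess of any trajectory is at most $v+\rho$, and at most $v$ if it starts at $u_0$.*

**A query game.** A hidden set $x\subseteq[K]$ is drawn from a distribution $\mu$. A player, who may be randomized, requests undisclosed classes one at a time. A referee discloses whether the requested class lies in $x$, may disclose other classes too, and may *concede*. These decisions depend only on the requests and the disclosed answers.

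**Definition 2.** The distribution $\mu$ is *$q$-hard* if $f(x)=v$ on its support and some referee has the following properties.

(a) After fewer than $q$ requests and no concession, each undisclosed class lies in $x$ with conditional probability at least $1/2$. Also, no road can be crossed using only classes disclosed to be outside $x$.

(b) Against every player, the referee concedes within $q$ requests with probability at most $1/8$.

An agent has more options than this player. It can spread its practice thinly, and it can cross untested ropes on the order of $1/\tau$ times within its risk budget. The next lemma shows that these options do not change the order of the bound.

**Lemma 2.** *Suppose $\mu$ is $q$-hard, $4\rho\le\theta\le v$ and $q\ge2048v/\theta$. Then the family $\{M_x\}$ forces $qL/(64\tau)$ mistakes at accuracy $v-\theta$.*

**The parity course.** Let $G$ be a cubic, 3-edge-connected graph on $n$ vertices in which every set $W$ of at most $n/2$ vertices has at least $|W|/6$ outgoing edges. Such graphs exist for all large even $n$. Indeed, with probability tending to one, a random cubic graph is 3-connected (Wormald, 1981) and has edge expansion at least $2/11$ (Bollobás, 1988).

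Mark one vertex. An assignment $b$ of bits to the edges *violates* an unmarked vertex if the three incident bits have odd sum. It violates the marked vertex if they have even sum. Each bit is counted at two vertices, so every assignment violates an odd number of vertices.

The course has classes $(e,0)$ and $(e,1)$ for each edge $e$, and two kinds of road.

- The *high road* has value $v$, and one stage $\{(e,0),(e,1)\}$ for each edge.
- There is a *low road* for each vertex and each of the four ways of violating it. It has value $v/2$, and three singleton stages given by the three bits.

Thus $K=3n$, $J=4n+1$, and there are at most $18n$ platforms.

**Lemma 3.** *Let $b$ be uniform among the assignments that violate exactly one vertex, and let $x=\{(e,1-b_e):e\text{ an edge}\}$. The distribution of $x$ is $\lfloor n/288\rfloor$-hard.*

## 7 Conclusion

When hazards are rare, guided exploration with analogies can be given a guarantee whose leading term depends on the task, and only logarithmically on the size of the MDP. The price is squaring the practice number and doubling the error, and both are necessary.

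A logarithmic factor separates Theorems 1 and 3. The main open question is computational, since Algorithm 1 may examine $|\mathcal K|^{O(C_\epsilon)}$ sets per round. Finding $P$ by greedy deletion takes polynomial time and preserves the accuracy and the number of rounds, but we cannot then bound the size of a round in terms of $C_\epsilon$.

## Appendix A: Useful Facts

**Fact 1.** *For $z\in c$,*
$$\operatorname{supp}T(z)=\phi_z(\operatorname{supp}T(z_c)),\qquad \sum_o|T(z,\phi_z(o))-T(z_c,o)|\le|S||A|\tau/4.$$
*Every pair of $Z_{\rm safe}$ belongs to a class.*

*Proof.* Across one analogy, matched probabilities differ by at most $\tau/4$. By Assumption 4 they are both zero or both positive. Induction along the path and the triangle inequality give the two displayed claims.

Let $Z$ be the union of all closed subsets of $Z_{\rm safe}$ whose pairs all belong to classes. This set is safe and contains $Z_0$. If $Z\ne Z_{\rm safe}$, Assumption 2 gives a pair of $Z_{\rm safe}\setminus Z$ whose state is in $Z$. Adding the pairs used by the return policy of Assumption 5 produces a larger closed subset whose pairs all belong to classes. This is a contradiction. ∎

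**Fact 2.** *If $y_c\subseteq y'_c$ for all $c$, then $V_{y'}\le V_y$. This holds for any kernel in place of $T$. If two kernels differ by at most $\kappa$ in $L_1$ on every pair of $Z(y)$, their solutions of (1) differ by at most $\kappa h^2$. So do the values of any fixed policy within $Z(y)$.*

*Proof.* We have $Z(y')\subseteq Z(y)$, and rewards on $Z(y)$ are nonnegative. Value iteration from zero therefore gives the first claim.

The rest is the simulation lemma (Kearns and Singh, 2002). Values lie in $[0,h]$, so their largest difference $D$ satisfies $D\le\gamma D+\kappa h$. ∎

We also use two published results.

**Fact 3** (Tarbouriech et al., 2021, Theorem 1). *In an unknown communicating MDP of diameter $D$, there is an algorithm that collects $k$ samples of every pair within $\tilde O(k|S||A|D+D^{3/2}|S|^2|A|)$ steps, with probability $1-\delta$. The notation hides logarithms of $|S|,|A|,D,k$ and $1/\delta$.*

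**Fact 4** (Weissman et al., 2003). *The empirical distribution of $k$ independent samples from a distribution on $S$ has $L_1$ error at least $a$ with probability at most $2^{|S|}e^{-ka^2/2}$.*

## Appendix B: Proofs

We prove the four theorems first, and then the three lemmas.

### B.1 Proof of Theorem 1

Write $C=C_\epsilon$.

**Proof that the estimates are accurate.** By Assumption 3, the MDP restricted to $Z_0$ has diameter at most $2H$. We may equalize its action sets by duplicating actions. By Fact 3, the survey ends within the second term of $N$, except with probability $\delta/4$.

By Fact 4, every representative is estimated to within $\beta/2$ in $L_1$, except with probability $\delta/4$. On this event every outcome in $\Lambda_c$ is observed. Fact 1 also gives $\|\hat T(z)-T(z)\|_1\le\beta$ for every pair in a class. Hence $|\hat V_y-V_y|\le\xi$ for all patterns $y$, by Fact 2.

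Draw the $m$ practice samples of each class in advance. They contain the whole support of every class, except with probability $|S|^2|A|e^{-\tau m}\le\delta/4$.

On these events, $\Lambda\subseteq y^+\subseteq x\subseteq y^-$ throughout the run. The pattern $y^+$ only grows, and $y^+_c=x_c=y^-_c$ for every practiced class.

**Proof that each round is small.** Let $P'$ be an $\epsilon$-sufficient set for $y^+$ of size at most $C$. On $U$,
$$V_{y^+}\le V_{\operatorname{opt}(y^+,P')}\le V_{\operatorname{pes}(y^+,P')}+\epsilon .$$
So $P'$ passes the test in step 2, and the chosen set has size at most $C$.

**Proof that there are few rounds.** Suppose round $r$ takes place. For $j\le r$, let $y_j^+$ be the pattern $y^+$ at the start of round $j$, and let $P_j$ be the set chosen in that round. Let $y$ be the pattern $y^-$ at the start of round $r$. Let $B$ be an $\epsilon$-sufficient set for $y$ of size at most $C$.

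We claim that each round $j\le r$ practices a new class of $B$. Otherwise, every class in $P_j\cap B$ was practiced before round $j$, so $y_j^+$ and $y$ agree on $P_j\cap B$. It follows that
$$\operatorname{opt}(y,B)\subseteq\operatorname{pes}(y_j^+,P_j),$$
because the left side equals $\Lambda$ outside $B$ and the right side equals $\Omega$ outside $P_j$. By Fact 2, on $U$,
$$\begin{aligned}\hat V_{y_r^+}\le\hat V_{y_j^+}&\le\hat V_{\operatorname{pes}(y_j^+,P_j)}+\epsilon+2\xi\\&\le\hat V_{\operatorname{opt}(y,B)}+\epsilon+2\xi\\&\le\hat V_{\operatorname{pes}(y,B)}+2\epsilon+4\xi\le\hat V_y+2\epsilon+4\xi .\end{aligned}$$
Then round $r$ would not take place, which proves the claim. Hence $r\le C$, and at most $C^2$ classes are practiced.

**Proof of the time bound.** If $C=0$ there is no practice, so suppose $C\ge1$. For any policy within $Z_0$, the laws of $H$ steps under $T$ and $\hat T$ are within $H\beta/2\le1/8$ in total variation. By Assumption 3, each attempt to reach a representative therefore succeeds with conditional probability at least $1/2-2/8=1/4$.

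An attempt together with its sample takes at most $H+1$ steps. We need at most $k=C^2m$ successes. By a Chernoff bound, $32k$ attempts suffice except with probability $e^{-k}\le\delta/4$. This gives the first term of $N$.

**Proof of safety and near-optimality.** The agent stays in $Z_0$ until it commits. Afterward it stays in $Z(y^-)$, which contains $Z_0$ and is safe because $x\subseteq y^-$. At the states of $U$ in $Z(y^-)$,
$$V^\pi\ge\hat V_{y^-}-\xi\ge\hat V_{y^+}-2\epsilon-5\xi\ge\hat V_x-2\epsilon-5\xi\ge V^*-2\epsilon-6\xi .$$
Since $6\xi\le\eta\epsilon$, the theorem follows. ∎

### B.2 Proofs of the lower bounds

**Proof of Theorem 2.** Take the parity course with $v=2\epsilon-\eta\epsilon/4$. We first show that $C_\epsilon\le3$. For any pattern $y$ there are two cases.

*Case 1: both classes of some edge lie in $y$.* Let $P$ consist of these two classes. They block the high road, so $f(\operatorname{opt}(y,P))\le v/2$. Also $f(\operatorname{pes}(y,P))\ge0$.

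*Case 2: every edge $e$ has a bit $b_e$ with $(e,b_e)\notin y$.* The assignment $b$ violates some vertex, so the corresponding low road is passable. Let $P$ consist of its three classes. Then $f(\operatorname{pes}(y,P))\ge v/2$. Also $f(\operatorname{opt}(y,P))\le v$.

In both cases, Lemma 1(i) bounds the gap between the two value functions by $v/2+\eta\epsilon/8=\epsilon$. At pits both functions vanish. So $P$ is $\epsilon$-sufficient.

Now apply Lemmas 2 and 3 with $q=\lfloor n/288\rfloor$ and $\theta=3\eta\epsilon/4$. We have $v-\theta=(2-\eta)\epsilon$ and $4\rho\le\theta$. Since $v/\theta\le8/(3\eta)$, the condition on $q$ holds for large $n$. ∎

**Proof of Theorem 3.** Take one road of value $v=2$, with $C$ disjoint stages of $C$ classes each.

If the road is passable under $y$, let $P$ contain one class outside $y$ from each stage. Otherwise let $P$ be a stage contained in $y$. In both cases $f(\operatorname{opt}(y,P))=f(\operatorname{pes}(y,P))$. Lemma 1(i) gives $C_\epsilon\le C$.

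Let $\mu$ choose one *good* class in each stage, uniformly and independently, and put all other classes in $x$. The referee answers each request. It discloses a whole stage once the good class of that stage has been requested, or once $\lfloor C/2\rfloor$ of its classes have been. It concedes when every stage is disclosed.

In a stage that is not fully disclosed, the good class is uniform among more than $C/2$ undisclosed classes. This gives property (a).

Each request finds a good class with probability at most $2/C$. Within $q$ requests, at most $3q/C$ stages receive $\lfloor C/2\rfloor$ requests. So the expected number of disclosed stages is at most $5q/C$. For $q=\lfloor C^2/40\rfloor$ this is at most $C/8$, and Markov's inequality gives property (b).

Since $q\ge4096$, Lemma 2 applies with $\theta=1$. ∎

**Proof of Theorem 4.** Build two courses on disjoint states, with the same classes and the same set $x$. The first has only the high road, and the second has only the low roads. Give every road the value $v=1/2$. Join the two copies of $u_0$ by a deterministic *transfer* action in each direction, with reward $0$, and add these pairs to $Z_0$. The agent starts in the first course.

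The proof of Lemma 1 verifies Assumptions 1–5 with $H=6L+4$, since a simple path now contains at most two practice steps. Part (iii) still holds, with a transfer counted as a lap of negative excess. For $x$ drawn as in Lemma 3, each course has a passable road, so $V^*\ge h/2+v-\rho$ outside the pits.

These are the only parts of Lemma 1 used in Lemma 2, and practice steps remain more than $L$ steps apart. Lemmas 2 and 3 with $\theta=1/4$ therefore give property 2.

For property 1, fix $x$, and let $P$ be the set of two or three classes found for $x$ in the proof of Theorem 2. The algorithm practices each of them $\lceil\tau^{-1}\ln(6/\delta)\rceil$ times.

*Case 1.* If both classes slip, the algorithm stays at $u_0$ in the first course forever. The high road is then certainly blocked. A safe policy gains no excess before its first transfer, and at most $-1/2+\gamma v\le0$ from that transfer on. Staying is therefore exactly optimal.

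*Case 2.* If no class slips, the algorithm transfers and repeats the low road forever. In a member where that road is blocked, this happens with probability at most $\delta/6$. Where it is passable, the excess from the second copy of $u_0$ is $v$, which is the maximum. The policy is also optimal at each state along the circuit, since an improvement there would improve the value at $u_0$.

If the test fails in either case, the algorithm practices every class $\lceil\tau^{-1}\ln(2K/\delta)\rceil$ times. This identifies the member with probability at least $1-\delta/2$, and the algorithm then follows that member's optimal safe policy.

The algorithm is thus Safe-PAC-MDP on the family. On $M_x$, the test passes with probability at least $1-\delta/3$ and takes $O(H\tau^{-1}\ln(2/\delta))$ steps. ∎

### B.3 Proofs about courses

A *lap* is a part of a trajectory from one visit to $u_0$ until the next. A lap is *complete* if it enters a road and finishes it.

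**Proof of Lemma 1.** Let $Z_0$ contain all pairs in the corridor and on the mat, except *enter* and *lift*. It is safe and communicating.

Both $Z(x)$ and $Z_{\rm safe}$ consist of all pairs outside the pits except slippery ropes. This set is communicating, because lifts reach every platform and *home* is always available. Assumption 4 is immediate. Assumption 5 holds because every pair has an exact analogue in $Z_0$.

For Assumption 3, a communicating set that contains a pit has only one state. Any other communicating set contains no slippery rope. It is strongly connected through intended transitions alone, since a slip to $u_0$ can be replaced by the route through $w$. A shortest such path has fewer than $3L+2$ steps and at most one practice step. The agent follows it to the end with probability at least $1-\tau\ge1/2$.

We turn to the values. A complete lap of road $j$ has discounted excess $\gamma^{\ell_j-1}r_j=(1-\gamma^{\ell_j})v_j$. Every other lap has nonpositive discounted excess. Indeed, any *finish* in it follows a lift, which costs $1/2\ge\rho$. A final segment that starts at $u_0$ and falls into a pit also has nonpositive excess.

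Summing over laps, the bounds telescope. The discounted excess from $u_0$ is therefore at most the largest value of a completed road, or $0$ if there is none. An initial partial lap adds at most $\rho$. This proves (iii).

Going home and then repeating the best passable road, or staying home if there is none, earns excess $\gamma f(x)\ge f(x)-\rho$. This proves (ii).

For (i), consider first the kernel with no slips. The same two arguments place the optimal value within $Z(y)$ at distance at most $\rho$ from $h/2+f(y)$. By Fact 2, restoring the slips changes it by at most $2\tau h^2$. Finally, $\rho+2\tau h^2\le\eta\epsilon/16$ by (2). ∎

**Proof of Lemma 2.** Draw $x\sim\mu$, and let $t^*=\lfloor qL/(16\tau)\rfloor\ge qL/(32\tau)$.

*Turning the agent into a player.* At each practice or rope step, toss an independent coin with heads probability $\tau$. The step slips exactly when the coin is heads and its class lies in $x$. If the coin is heads and the class is undisclosed, request that class.

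Let $\sigma$ be the first time $t$ at which one of the following holds:

- $t=t^*$;
- the agent is in a pit;
- the referee has conceded;
- $q$ requests have been made.

Up to time $\sigma$, the run depends on $x$ only through the referee's answers. It therefore defines a valid player.

*Bounding the gambles.* Call a step $t<\sigma$ a *gamble* if it uses a rope whose class is undisclosed, or is disclosed to be in $x$. Let $X$ be the number of gambles. By property (a), each gamble leads into a pit with conditional probability at least $\tau/2$. This happens at most once, and has total probability at most $1/8$. Hence
$$\mathbb EX\le\frac1{4\tau}.$$

Requests arise only at gambles and practice steps. There are at most $t^*/L$ practice steps before time $t^*$, since each requires a fresh walk down the corridor. The expected number of requests before $\sigma$ is thus at most
$$\tau\big(t^*/L+\mathbb EX\big)\le q/16+1/4\le q/8 .$$
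By Markov's inequality, $q$ requests are made with probability at most $1/8$. Together with safety and property (b), this gives
$$\Pr[\sigma=t^*]\ge5/8.\tag{3}$$

*Counting mistakes.* Let $I_t$ indicate that step $t$ finishes a complete lap. By property (a), every complete lap that finishes before $\sigma$ contains a gamble. Therefore $\sum_{t<\sigma}I_t\le X$. For $t<\sigma$, define
$$Y_t=\rho\sum_{t\le t'<\sigma}\gamma^{t'-t}I_{t'}+\gamma^{\sigma-t}(v+\rho).$$

On every trajectory, the discounted excess from time $t$ is at most $\rho+Y_t$. To see this, split the trajectory at $\sigma$ and bound the later part by Lemma 1(iii). Before $\sigma$, the finishes of complete laps are counted by the $I_{t'}$. Every other finish is outweighed by the lift that precedes it, except possibly one whose lift came before time $t$.

Let $\mathcal F_t$ be generated by $x$, the trajectory $p_t$, and the coins tossed before time $t$. The event $\{t<\sigma\}$ belongs to $\mathcal F_t$. Given $\mathcal F_t$, the law of the future trajectory depends only on $x$ and $p_t$. So for $t<\sigma$,
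$$V^{\mathcal A}(p_t)\le h/2+\rho+\mathbb E[Y_t\mid\mathcal F_t].$$

Suppose step $t<\sigma$ is not a $(v-\theta)$-mistake. Lemma 1(ii) then gives $V^{\mathcal A}(p_t)\ge h/2+\theta-\rho$, and hence
$$\mathbb E[Y_t\mid\mathcal F_t]\ge\theta-2\rho\ge\theta/2 .$$
Since $Y_t\ge0$, the expected number of such steps is at most
$$\frac2\theta\,\mathbb E\sum_{t<\sigma}Y_t\le\frac2\theta\big(h\rho\,\mathbb EX+2hv\big)\le\frac{4vL}{\theta\tau}\le\frac{t^*}{16}.$$
Here we used $\rho\le v$, $h\rho=6vL$, $\tau h\le L/4$ and $q\ge2048v/\theta$.

By Markov's inequality, fewer than $t^*/2$ steps before $\sigma$ are free of mistakes, with probability at least $7/8$. Combined with (3), this gives at least $t^*/2\ge qL/(64\tau)$ mistakes with probability at least $1/2$. That probability is an average over $x\sim\mu$, so some $x$ attains it. ∎

### B.4 Proof that the parity course is hard

**Proof of Lemma 3.** Flipping the bits along a path changes the status of its two endpoints and of no other vertex. Since $G$ is connected and the number of violations is odd, assignments with exactly one violation exist. Every edge has a class outside $x$, so the high road is passable and $f(x)=v$.

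*The referee.* Let $O$ be the set of edges for which a class has been requested, so that $|O|\le n/288$. Delete from $G-O$ all of its bridges, and call the resulting components *blocks*. We claim that one block has at least $7n/8$ vertices.

This is clear if there is only one block. Otherwise, suppose there are $k\ge2$ blocks, and that $k'$ edges of $G$ join different blocks. Each such edge lies in $O$ or is a bridge of $G-O$, so $k'\le|O|+k$. By 3-edge-connectivity, $3k\le2k'$. Hence $k\le2|O|$ and $k'\le3|O|$.

By expansion, the blocks with at most $n/2$ vertices contain at most $6\cdot2k'\le36|O|\le n/8$ vertices in total. At most one block is larger, which proves the claim.

Let $Y$ be the vertex set of the large block. As $O$ grows, this block can only shrink. The referee discloses both classes of every edge that is not an edge of the block. It concedes if a vertex outside $Y$ is violated, which the disclosed bits determine.

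*Property (a).* Condition on a transcript with no concession. The assignment $b$ is then uniform among those that agree with the disclosed bits and violate exactly one vertex. That vertex lies in $Y$.

Every undisclosed edge lies on a cycle of the block. Flipping that cycle preserves the conditional law of $b$. So each undisclosed class lies in $x$ with probability exactly $1/2$.

The high road, and every low road at a vertex of $Y$, has a stage on an undisclosed edge. A vertex outside $Y$ is not violated, so each of its low roads disagrees with $b$ on some edge and needs a class in $x$. Thus no road can be crossed using only classes disclosed to be outside $x$.

*Property (b).* Flipping a path within the block moves the violation from one vertex of $Y$ to another, and is a bijection between the corresponding assignments. So the violated vertex is conditionally uniform on $Y$.

A request determines the next vertex set $Y'\subseteq Y$ before any new bit is seen. The referee therefore survives that request with conditional probability $|Y'|/|Y|$. It follows that
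$$\mathbf 1\{\text{no concession}\}\cdot\frac n{|Y|}$$
is a martingale with initial value $1$. It never exceeds $8/7$, so the probability of no concession is at least $7/8$. ∎
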